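\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\lin}{\bar\ell}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{When Can the Subtraction Problem Be Surmounted?\\
A Classification of Piecewise Polynomial Sums over Acyclic Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider summing $f(z(x))$ over the rows $x$ of an acyclic join, where $z(x)$ is a vector of additive scores and $f$ is a fixed function that is a rational polynomial on each cell of a rational hyperplane arrangement. Such sums include the hinge loss, its derivatives, and counts under any fixed Boolean combination of additive inequalities. We determine, for every such $f$, whether the sum can be approximated with relative error in time polynomial in the size of the tables. If $f$ is a single polynomial, the sum can be computed exactly. Otherwise, if $f$ takes both signs, even the sign of the sum is $\#P$-hard to compute. If $f$ has one sign, the answer depends on a decidable condition on its restrictions to lines: either $f$ has arbitrarily sharp ``spikes'' and the sum is NP-hard to approximate within an exponential factor, or there is a fully polynomial randomized approximation scheme. The same condition decides when least squares regression can be approximated on the rows selected by a fixed combination of additive inequalities. In that case the running time is nearly linear in the number of rows per table.
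\end{abstract}

\section{Introduction}

Training data is often stored as tables $T_1,\dots,T_m$, while learning algorithms expect the design matrix $J=T_1\Join\dots\Join T_m$. With $n$ rows per table, $J$ may have $n^m$ rows. One therefore looks for \emph{relational algorithms}, whose running time on acyclic joins is polynomial in the size of the tables. Much of what a learning algorithm asks of $J$ is a sum over its rows, such as a loss, a derivative or a count of errors.

Abo-Khamis, Im, Moseley, Pruhs and Samadian~\cite{agg} showed how to approximate certain sums of nonnegative terms over the rows that satisfy one additive inequality. They also identified two obstacles. The first is that counting under two inequalities is NP-hard to approximate. The second is the \emph{subtraction problem}: when a summand is expanded into terms of both signs, relative approximations of the terms say little about their total. In~\cite{svm} they took the gradient of the Support Vector Machine (SVM) objective as a test of whether the second obstacle is real. They proved that this gradient is $\#P$-hard to approximate, and then avoided the difficulty by assuming that the instance is stable. This leaves the general question open.

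\begin{mdframed}
\noindent\textbf{The Subtraction Question:} Among the sums that can be written with addition, subtraction, multiplication and additive inequalities, which can a relational algorithm approximate with small relative error on every instance?
\end{mdframed}

\noindent\textbf{Our Research Question:} We answer this question when the summand is a fixed expression in a fixed number of additive scores. The join, the data and the scores are all part of the input.

\subsection{Background}

\noindent\textbf{Joins and Scores:} A join is acyclic if its tables can be arranged in a tree so that the tables containing any given column are connected. A row of $J$ is then a choice of one row from each table such that adjacent tables agree on their shared columns. Let $d$ be the number of columns, and let $n\ge 2$ bound the number of rows per table. Each row of each table carries a vector in $\Q^k$. For a row $x\in J$ and a set $D$ of tables, $z_D(x)$ is the sum of the vectors that $x$ selects in $D$. The sum over all tables, written $z(x)$, is the vector of $k$ \emph{scores} of $x$. Inner products $\beta\cdot x$ and squared distances $\lVert x-c\rVert_2^2$ are scores. Every input number is a rational with at most $L$ bits.

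\medskip
\noindent\textbf{Piecewise Polynomial Sums:} Fix $q\ge1$ affine forms on $\R^k$ with rational coefficients. We write $\ell$ for any one of them and $\lin$ for its linear part. A \emph{cell} is a nonempty set obtained by prescribing a sign in $\{-1,0,1\}$ for every form. A function $f:\R^k\to\R$ is \emph{piecewise polynomial} if on each cell $\sigma$ it equals a polynomial $p_\sigma$ with rational coefficients. Continuity is not required. Let $e\ge1$ bound the degrees. We want to compute
\[
\mathrm{Sum}_f(J)=\sum_{x\in J} f(z(x)).
\]
A \emph{predicate} $\psi$ is a Boolean combination of rational linear inequalities in the scores. Its indicator $[\psi]$ is piecewise polynomial. All hidden constants, including the exponents of polynomial bounds, may depend on $f$, or on $\psi$ and $e$.

A \emph{randomized relational approximation scheme} (randomized RAS) returns $\mathrm{Sum}_f(J)$ up to a factor $1\pm\epsilon$, with probability at least $3/4$, in time $\poly(n,m,d,L,1/\epsilon)$ on acyclic joins. Throughout, $0<\epsilon<1$.

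\subsection{Our Results}

The dividing line turns out to be visible on one-dimensional restrictions of $f$.

\begin{definition}
Let $f\ge0$ and $M\ge1$. A pair $\theta,v\in\R^k$ is an \emph{$M$-spike} of $f$ if
\[
f(\theta)>M\,f(\theta+tv)\qquad\text{for all real $t$ with } 1\le |t|\le M.
\]
We call $f$ \emph{spiky} if it has an $M$-spike for every $M$, and \emph{spike-free} otherwise.
\end{definition}

A sharp spike lets $f$ test an equation, and so encode Subset Sum. Our main result says that for nonnegative $f$ this is the only obstruction.

\begin{theorem}\label{thm:main}
Fix a piecewise polynomial function $f$, and consider $\mathrm{Sum}_f$ on acyclic joins. If $f$ is a polynomial, then $\mathrm{Sum}_f$ can be computed exactly in polynomial time. Otherwise exact computation is $\#P$-hard, and exactly one of the following cases applies.
\begin{enumerate}
\item[(a)] $f$ takes both signs. Then computing the sign of $\mathrm{Sum}_f$ is $\#P$-hard.
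\item[(b)] $f$ does not take both signs, and $|f|$ is spiky. Then for every constant $c$ it is NP-hard to approximate $\mathrm{Sum}_f$ within a factor $2^{m^c}$.
\item[(c)] $f$ does not take both signs, and $|f|$ is spike-free. Then $\mathrm{Sum}_f$ has a randomized RAS.
\end{enumerate}
Which case applies is decidable from the forms and the polynomials $p_\sigma$.
\end{theorem}

Here $\#P$-hardness is under Turing reductions. Most of the work is in case (c). The table gives examples from SVM training, where $H(u)=\max(0,1-u)$ is the hinge loss and the rows of each label are treated separately.

\begin{center}
\begin{tabular}{llll}
 & summand & meaning & status\\\hline
1 & $z_2\,[z_1\le1]$ & derivative of the loss in a given direction & $\#P$-hard\\
2 & $\max(z_2,0)\,[z_1\le1]$ & its positive terms & NP-hard\\
3 & $|z_2|\,[z_1\le1]$, or its square & the magnitudes of its terms & randomized RAS\\
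4 & $H(z_1)-H(z_2)$ & loss difference of two hypotheses & $\#P$-hard\\
5 & $[z_1z_2<0]$ & disagreement of their predictions & NP-hard\\
6 & $|H(z_1)-H(z_2)|$, or its square & disagreement of their losses & randomized RAS
\end{tabular}
\end{center}

Line 1 is the hardness result of~\cite{svm}, and case (a) shows that it owes nothing to the particular form of the gradient. Lines 2 and 5 have spikes with $v=(1,1)$, at $\theta=(1,1)$ and $\theta=(1,-1)$ respectively. For line 6, suppose that $H(\theta_1)>H(\theta_2)$ and orient $v$ so that $v_1\le0$. For $t\ge0$ the difference of the losses is the minimum of two affine functions of $t$, one of which is attained at two of the points $t=1,2,3$. Extrapolating it to $t=0$ rules out a $25$-spike. Line 3 is the same argument with a single affine function.

The exponent in case (c) depends on $f$, and our bound on it is large. For a polynomial summed under a predicate we obtain nearly linear time, even if the polynomial involves all $d$ columns.

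\begin{theorem}\label{thm:filter}
Fix a predicate $\psi$ and a degree $e$, and consider acyclic joins. If $[\psi]$ is spike-free, then a randomized algorithm running in time $n\cdot\poly(m,d,L,\log n,1/\epsilon)$ returns a set $S\subseteq J$ of $\poly(m,d,L,\log n,1/\epsilon)$ rows with weights $\omega$. With probability at least $3/4$,
\[
\sum_{x\in S:\ \psi(z(x))}\omega(x)\,|p(x)|=(1\pm\epsilon)\sum_{x\in J:\ \psi(z(x))}|p(x)|
\]
holds simultaneously for all polynomials $p$ of degree at most $e$ in the $d$ columns. Hence least squares and least absolute deviations regression on the rows satisfying $\psi$ can be $(1+\epsilon)$-approximated in time of the same form.

If $[\psi]$ is spiky, then it is NP-hard to decide whether any row satisfies $\psi$, and NP-hard to approximate either regression problem within any constant factor.
\end{theorem}

For example, a disjunction of inequalities is spike-free because its complement is convex. So is the conjunction of one inequality with any fixed number of constraints $\ell(z)\ne0$. Along one of the two rays from $\theta$ the inequality stays true, and each other constraint fails at most once.

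Our results concern polyhedral pieces, and some such restriction is needed for a simple criterion. The function $[z_1=0\text{ and }p(z_2,\dots,z_k)=0]$ gives an NP-hard sum if the polynomial $p$ has a rational zero, and gives the zero sum otherwise.

\begin{mdframed}
\noindent\textbf{Main Takeaway Point:} For piecewise polynomial sums, cancellation between rows is intractable unless the summand is a polynomial. Cancellation within a nonnegative summand is harmless unless the summand has spikes.
\end{mdframed}

\subsection{Related Results}

The Inside-Out algorithm~\cite{faq} evaluates sums of products over acyclic joins in polynomial time. Exact algorithms in the presence of additive inequalities are given in~\cite{faqai}, with an exponent that grows with the query. The work closest to ours is~\cite{agg,svm}. We take from~\cite{agg} the plan of running Inside-Out on compressed multisets, and our hardness proofs build on the knapsack reductions of both papers. The scheme of~\cite{agg} is deterministic and covers other semirings, so it is not subsumed by ours. It was adapted to quantile queries in~\cite{quantiles}.

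Counting under one inequality generalizes approximate knapsack counting~\cite{knapsack,lishi}; see~\cite{jps,cmmz} for recent running times. The schemes of~\cite{agg,knapsack,lishi} compress a multiset by using the order of a single score. No such order is available for a general $f$.

For learning on an entire join, with no selection by inequalities, there are algorithms for regression~\cite{jswy}, coresets with partly additive error~\cite{relcore}, and clustering algorithms~\cite{es}.

We compress by sensitivity sampling~\cite{ls,fl}. Bounding total sensitivity through extremal subsets, with a dependence on bit length, follows Varadarajan and Xiao~\cite{vx}. Lemma~\ref{lem:span} is the determinant argument behind barycentric spanners~\cite{ak}. We also use classical results of Erd\H{o}s and Szekeres~\cite{esz} and of Erd\H{o}s~\cite{elo}. Our main technical contribution is Theorem~\ref{thm:sens}, a sensitivity bound that holds for joins although it fails for arbitrary point sets.

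\section{Hardness of Approximation}\label{sec:hard}

We use quantifier elimination over the reals and the following standard facts.

\begin{fact}[\cite{bpr}]\label{fact:rag}
Consider $s$ polynomials of bounded degree in $j$ variables.
\begin{enumerate}
\item[(i)] They realize at most $(O(s))^{j}$ sign vectors.
\item[(ii)] Suppose that $j$ is bounded and the coefficients are rationals with at most $B$ bits. Then the realized sign vectors can be listed in time $\poly(s,B)$. Each comes with a point realizing it whose coordinates are algebraic numbers of bounded degree and bit size $O(B+\log s)$.
\end{enumerate}
At such a point, a polynomial of bounded degree with $O(B)$-bit coefficients is either zero or has absolute value between $2^{-O(B+\log s)}$ and $2^{O(B+\log s)}$.
\end{fact}

A Subset Sum instance consists of positive integers $w_1,\dots,w_m,W$. For $x\in\{0,1\}^m$ let $u(x)=\sum_iw_ix_i-W$. Deciding whether $u$ has a zero is NP-hard, and counting its zeros is $\#P$-hard. For $\theta,v\in\Q^k$, let $J(\theta,v)$ be the cross product of $m$ tables with rows $0$ and $1$, with scores
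\[
z(x)=\theta+u(x)\,v.
\]
To realize these scores, give row $1$ of table $i$ the vector $w_iv$, and add $\theta-Wv$ to both rows of table 1.

\begin{lemma}\label{lem:sharp}
If $f$ is not a polynomial, then computing $\mathrm{Sum}_f$ is $\#P$-hard. If $f$ also takes both signs, then computing the sign of $\mathrm{Sum}_f$ is $\#P$-hard.
\end{lemma}

\begin{proof}
Suppose that $f$ agreed with a polynomial at the rational points of every rational axis-parallel line. These polynomials would have degree at most $e$. Interpolating in one coordinate at a time, $f$ would agree with a polynomial on $\Q^k$. It would then equal that polynomial everywhere, as rational points are dense in each cell. So there are $\theta,v\in\Q^k$ such that $g(t)=f(\theta+tv)$ is not a polynomial on $\Q$. Let
\[
\Delta_\eta(t)=\sum_{i=0}^{e+1}(-1)^i\binom{e+1}{i}g(t+i\eta).
\]
If $\Delta_\eta(t)$ vanished for all rational $t$ and $\eta$, then $g$ would be a polynomial on each $\frac1j\mathbb Z$, and the same one for all $j$. So fix rationals with $\Delta_\eta(t_0)\ne0$. Since $g$ has finitely many pieces, $\Delta_\eta(t)=0$ when $|t|$ is large. Thus for a large enough integer constant $\kappa$, the sum $\sum_x\Delta_\eta(t_0+\kappa u(x))$ equals $\Delta_\eta(t_0)$ times the number of zeros of $u$. It is also a fixed linear combination of the values of $\mathrm{Sum}_f$ on the joins $J(\theta+(t_0+i\eta)v,\kappa v)$. This proves the first claim.

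Each of these values $V$ is a rational with a known denominator and polynomially many bits. So binary search finds $V$ if we can compare it with a given rational $c$. Choose $z^*\in\Q^k$, from two fixed points at which $f$ has opposite signs, and integers $A\ge1$ and $A'\ge0$, so that $A'f(z^*)=-Ac$. A join consisting of $A$ copies of the given join and $A'$ rows with score $z^*$ has sum $A(V-c)$.

Such a join can be built with polynomial size. A cross product is replicated $2^i$ times by adding $i$ two-row tables with zero scores. A disjoint union of cross products is formed by padding them with one-row tables, and giving all tables a common key column with one value per cross product. The result is acyclic. Apply these operations to the binary expansions of $A$ and $A'$.
\end{proof}

\begin{lemma}\label{lem:rational}
If $f\ge0$ is spiky, then given an integer $M\ge2$ we can compute a rational $M$-spike in time $\poly(\log M)$.
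\end{lemma}

\begin{proof}
Take a $(2M)^{q+1}$-spike $(\theta,v)$. The cell of $\theta+tv$ changes at no more than $q$ values of $t$. One of the $q+1$ disjoint intervals $[s,Ms]$, for $s=1,2M,\dots,(2M)^q$, contains none of their absolute values. Replacing $v$ by $sv$, we obtain cells $\sigma_0,\sigma_+,\sigma_-$ with
\begin{gather}
\theta\in\sigma_0,\qquad \theta\pm v\in\sigma_\pm,\qquad\theta\pm Mv\in\sigma_\pm,\label{eq:cells}\\
p_{\sigma_0}(\theta)>2M\,p_{\sigma_\pm}(\theta\pm tv)\quad\text{for all }t\in[1,M].\label{eq:gap}
\end{gather}
For each triple of cells this is a fixed first-order condition on $(\theta,v,M)$. By quantifier elimination and Fact~\ref{fact:rag} we can find a triple and an algebraic solution. Its coordinates are at most $M^{O(1)}$ in absolute value. The number $p_{\sigma_0}(\theta)$, and the slack in each strict inequality of \eqref{eq:cells}, are at least $M^{-O(1)}$.

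Round the solution to precision $M^{-c}$, and project it orthogonally onto the rational affine space defined by the equations in \eqref{eq:cells}. For a large constant $c$ the result satisfies \eqref{eq:cells}, and satisfies \eqref{eq:gap} with $M$ in place of $2M$. Cells are convex, so it is an $M$-spike.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and of the hardness in Theorem~\ref{thm:filter}]
Assume that $f\ge0$ and that $c$ is a positive integer. Let $\alpha=2^{m^c}$ and $M=W+\sum_iw_i+2^m\alpha^2$. Compute a rational $M$-spike and form $J(\theta,v)$. If $u$ has a zero, the sum is at least $f(\theta)$. Otherwise $1\le|u(x)|\le M$ for every $x$, and the sum is less than $2^mf(\theta)/M\le f(\theta)/\alpha^2$. An $\alpha$-approximation separates the two cases.

If $f=[\psi]$, then exactly the zeros of $u$ satisfy $\psi$. For regression, give all these $2^m$ rows a single feature and a response, both equal to $2\alpha$. Under a second key value, add one row with score $\theta$, feature $1$ and response $0$. If $u$ has no zero, the optimum is $0$ and only the coefficient $\beta=0$ attains it. Otherwise $\beta=1$ costs $1$, while $\beta=0$ costs more than $\alpha$. So an $\alpha$-approximate minimizer decides the instance.
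\end{proof}

\section{Algorithm Design}\label{sec:design}

\subsection{Review of Sensitivity}

One algorithm serves both theorems. An \emph{item} $a$ is a consistent choice of rows from some of the tables, and $z(a)$ is the sum of their score vectors. Assign each column to one table containing it. Let $y(a)\in\Q^d$ hold the values of the columns assigned to the tables of $a$, and zeros elsewhere. A \emph{query} is a function of the following form, where $b\in\R^k$ is any offset:
\begin{align*}
g(a)&=f(z(a)+b) &&\text{for Theorem~\ref{thm:main}(c), where we assume $f\ge0$},\\
g(a)&=[\psi(z(a)+b)]\cdot|p(y(a))|,\quad \deg p\le e &&\text{for Theorem~\ref{thm:filter}}.
\end{align*}
Both families are closed under translation: if $g$ is a query and $a'$ is an item on other tables, then $a\mapsto g(a\cup a')$ is a query.

A \emph{list} $A$ is a set of items with positive weights $\omega$, which are $1$ unless stated otherwise. We write $g(A)=\sum_{a\in A}\omega(a)g(a)$. The \emph{sensitivity} of $a$ in $A$ is
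\[
s_A(a)=\sup_g\frac{\omega(a)g(a)}{g(A)},
\]
where $0/0=0$. The \emph{total sensitivity} of $A$ is $\sum_as_A(a)$. A list of small total sensitivity can be replaced by a small sample that approximately preserves every query~\cite{ls,fl}.

\subsection{Overview of Our Approach}

We build the join from the leaves up and sample after every operation. The difficulty is to show that the total sensitivity stays small.

Spike-freeness alone does not give this. Let $p(z)=4z_1z_3-3z_2^2-z_1^4$, and let $f$ equal $1$ where $|z_1|<1$ and $p^2$ elsewhere. This $f$ is spike-free. Indeed, if $|\theta_1|\ge1$ then one of the two rays stays in the region $|z_1|\ge1$, and $p(\theta)$ can be extrapolated from five points on it. If $|\theta_1|<1$, a $5$-spike would have $|v_1|\ge1$ and $|p(\theta+tv)|<1$ for $t=1,\dots,5$, although the fourth difference of these values is $-24v_1^4$. However, $p$ vanishes at every difference of two points of the form $(i,i^2,i^3)$. So the points with $1\le i\le2^L$ have $O(L)$ bits each, and every one of them has sensitivity $1$.

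We show that a small join cannot contain exponentially many such points. Given many sensitive rows, we find disjoint regions of the join tree whose contents can be exchanged between rows independently. The exchanges produce the vertices of a parallelepiped. A polynomial that is small at all these vertices is small along a line segment. Carrying this out in two opposite cells, with the same line, produces a spike.

\subsection{The Algorithm}

Root the join tree. By inserting copies of tables, with zero scores and no assigned columns, we may assume that every table has at most two children. There are then at most $2m$ tables, and $J$ is unchanged. Let $\delta=\epsilon/(8m(\lceil\log_2n\rceil+1))$. Let $\Lambda$ be a sufficiently large constant times $m\log n$ for Theorem~\ref{thm:main}, and times $(d+1)^e m\log n$ for Theorem~\ref{thm:filter}.

\medskip
\noindent\textbf{Algorithm to Sample a Nonempty List $A$:}
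\begin{enumerate}
\item For each $a\in A$, compute the least power of two $\hat s(a)\ge\max(s_A(a),1/|A|)$. Let $\hat S=\sum_a\hat s(a)$.
\item Let $\kappa$ be the least power of two that is at least $16\hat S\Lambda/\delta^2$.
\item Keep each $a$ independently with probability $\gamma(a)=\min(1,\kappa\hat s(a))$, and divide its weight by $\gamma(a)$.
\end{enumerate}

Step 1 takes time polynomial in the encoding length of $A$. For Theorem~\ref{thm:main}, list the cells of the arrangement of hyperplanes $\ell(z(a')+b)=0$, $a'\in A$, in the variable $b$. On each cell and for each threshold $\tau$, the condition $\omega(a)g(a)>\tau g(A)$ is a polynomial inequality of degree at most $e$ in $k$ variables. Fact~\ref{fact:rag} decides whether it can be satisfied. For Theorem~\ref{thm:filter}, each cell determines which items satisfy $\psi$. If $a$ is one of them, minimizing $g(A)$ subject to $p(y(a))=1$ is a linear program in the coefficients of $p$.

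\medskip
\noindent\textbf{Algorithm to Sample the Join:} Process the tables from the leaves to the root. The \emph{key} of a row is its projection onto the columns shared with the parent table. All rows of the root have the same key. For each table:
\begin{enumerate}
\item For each of its rows, take the list stored at each child under the matching key, or the empty list if there is none. Form all items that consist of the row and one item from each of these lists, multiplying weights. Sample the result.
\item For each key, merge the lists of the rows having that key along a balanced binary tree, sampling after each merge. Store the final list under that key.
\end{enumerate}
The output is the list $S$ stored at the root. For Theorem~\ref{thm:main} we return $\sum_{x\in S}\omega(x)f(z(x))$.

\section{Algorithm Analysis}\label{sec:analysis}

Subsection~\ref{sec:sampling} bounds the error, and reduces the running time to a bound on total sensitivity. Subsection~\ref{sec:geom} collects four geometric lemmas. We then prove Theorem~\ref{thm:filter} in Subsection~\ref{sec:pred} and Theorem~\ref{thm:main} in Subsection~\ref{sec:poly}. We analyze the algorithm with no time limit. It can then be stopped if it exceeds the bound that we prove.

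\subsection{Sampling Analysis}\label{sec:sampling}

There are at most $4mn$ calls to the sampling routine. The \emph{exact list} of a call is the unweighted list that it would receive if no sampling were ever done. This is the join of a subtree, with the top table restricted to some of its rows. The actual input is a weighted subset of it, and so has at most $n^m$ items.

\begin{lemma}\label{lem:sample}
With probability at least $0.9$ the following hold. Every call returns $O(\hat S^2\Lambda/\delta^2)$ items. For every query, its values on the input and on the output of every call are within a factor $1\pm\epsilon/2$ of its value on the exact list.
\end{lemma}

\begin{proof}
Condition on the input $A$ of a call, and let $\xi(a)$ indicate that $a$ is kept. Consider the set $A$ together with all sets
\[
V_{g,\tau}=\{a:\gamma(a)<1\text{ and }\omega(a)g(a)/\gamma(a)>\tau\}.
\]
By Fact~\ref{fact:rag}(i), applied to the parameters of $g$ and to $\tau$, there are at most $\exp(\Lambda)/(80mn)$ such sets. For each of them, the sum of $\xi(a)-\gamma(a)$ has variance at most $\kappa\hat S$, and $\kappa\hat S\ge16\Lambda$. By Bernstein's inequality, except with probability $1/(40mn)$, all these sums are at most $4\sqrt{\kappa\hat S\Lambda}$ in absolute value. In that event at most $2\kappa\hat S$ items are kept. Moreover $V_{g,\tau}$ is empty for $\tau\ge g(A)/\kappa$, so the change in $g(A)$ is
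\[
\Bigl|\int_0^{g(A)/\kappa}\sum_{a\in V_{g,\tau}}(\xi(a)-\gamma(a))\,d\tau\Bigr|\le4\sqrt{\hat S\Lambda/\kappa}\;g(A)\le\delta\,g(A).
\]

Suppose that this holds for every call. A merge keeps the worse of the two error factors. A product multiplies them, since by closure under translation we can replace one list at a time by its exact list. Each table adds at most $\lceil\log_2n\rceil+1$ factors of $1\pm\delta$. The claim follows from the choice of $\delta$.
\end{proof}

Since $\hat S\le2+2\sum_as_A(a)$, it remains to bound the total sensitivity of each input list. All weights are powers of two. An item is affected by $O(m\log n)$ calls, each with $\gamma\ge n^{-m}$, so the weights lie between $1$ and $2^{O(m^2\log^2n)}$.

\subsection{Geometric Lemmas}\label{sec:geom}

Fix an integer $M$ such that $f$ (or $[\psi]$) has no $M$-spike. Define the constants
\[
r_0=ke^2+1,\qquad r=3^qr_0,\qquad K=M+r+4.
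\]

For $\theta\in\R^k$, let $\rho_\ell$ be the largest power of two not exceeding $|\ell(\theta)|$, or $0$ if $\ell(\theta)=0$. The \emph{type} of $\theta$ consists of its cell and the numbers $\rho_\ell$. Relative to a type, a vector $w$ \emph{has pattern} $\pi\in\{-1,0,1\}^q$ if for every form $\ell$,
\[
|\lin(w)|\le\rho_\ell/K\ \text{ when }\pi_\ell=0,\qquad\text{and}\qquad\pi_\ell\,\lin(w)>K\rho_\ell\ \text{ when }\pi_\ell\ne0.
\]
Let $\sigma(\pi)$ be the set where $\ell$ has sign $\pi_\ell$ if $\pi_\ell\neq0$, and has the sign of $\ell(\theta)$ otherwise. It depends only on $\pi$ and the type.

\begin{lemma}\label{lem:pattern}
If $w$ has pattern $\pi$, then $\theta\pm tw\in\sigma(\pm\pi)$ for $1\le t\le M$. If $w_1,\dots,w_j$ have pattern $\pi$, where $1\le j\le r$, and $|\lin(v)|\le|\lin(w_1)|/2$ for all $\ell$, then $\theta+w_1+\dots+w_j+v\in\sigma(\pi)$.
\end{lemma}

\begin{proof}
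If $\pi_\ell\ne0$, the value of $\ell$ moves in the required direction by more than $K\rho_\ell/2\ge|\ell(\theta)|$. If $\pi_\ell=0$, it moves by at most $\max(M,r+1)\rho_\ell/K$, which does not change its sign.
\end{proof}

A real function with \emph{unit} $u\ge0$ is \emph{flat} on a sequence if any two of its values differ by at most $u/K$. It is \emph{steep} if it is monotone and consecutive values differ by more than $Ku$.

\begin{lemma}\label{lem:chain}
Given a constant number of real functions on a set of $N$ elements, each with a unit, there is a sequence of $\Omega(N^{c})$ distinct elements on which each function is flat or steep. Here $c>0$ is a constant.
\end{lemma}

\begin{proof}
Replace each function $F$ with unit $u>0$ by $\lfloor KF/u\rfloor$. Keep a constant fraction of the elements on which each of these integers has a fixed residue modulo $K^2+1$. Order them arbitrarily. For each function in turn, the Erd\H{o}s--Szekeres theorem~\cite{esz} gives a monotone subsequence whose length is at least the square root of the current length. At the cost of another square root, it is constant or strictly monotone. The original function is flat in the first case and steep in the second.
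\end{proof}

A vector in $\R^R$ is \emph{covered} by a family of vectors if it is a linear combination of them whose coefficients have absolute values summing to at most $2R$. Let $\phi(z)$ be the vector of all monomials in $z$ of degree at most $e$, including $1$, and let $R$ be its length. If $\phi(z)$ is covered by $\{\phi(z'):z'\in U\}$, then
\begin{equation}\label{eq:cover}
|p(z)|\le2R\max_{z'\in U}|p(z')|\qquad\text{whenever }\deg p\le e.
\end{equation}

\begin{lemma}\label{lem:span}
(i) Every finite family in $\R^R$ has a subfamily of at most $R$ vectors, of which every member is a combination with coefficients in $[-1,1]$.
(ii) A sequence in $\Q^R$ with $B$-bit entries, in which no term is covered by the earlier terms, has length $\poly(R,B)$.
\end{lemma}

\begin{proof}
For (i), choose from the family a basis of its span with maximum volume, and apply Cramer's rule. For (ii), maintain a basis, chosen from the terms seen so far, of their span. A new term either raises the rank or has a coefficient larger than $2$ in absolute value. In the second case, exchanging it for the corresponding basis vector more than doubles the volume. The squared volume is a Gram determinant, and so is a positive rational with $\poly(R,B)$ bits. Hence there are $\poly(R,B)$ exchanges at each rank.
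\end{proof}

\begin{lemma}\label{lem:cube}
Among any $w_1,\dots,w_{r_0}\in\R^k$ there is a vector $w$ such that, for all $\theta$, all polynomials $p$ of degree at most $e$, and all $|t|\le M$,
\[
|p(\theta+tw)|\le O(1)\cdot\max_{\emptyset\ne I\subseteq[r_0]}\Bigl|p\Bigl(\theta+\sum_{i\in I}w_i\Bigr)\Bigr|.
\]
The constant depends only on $k$, $e$ and $M$.
\end{lemma}

\begin{proof}
Translate so that $\theta=0$, and call the maximum $\eta$. Since $r_0>e$, the alternating sum of $p$ over all subset sums vanishes. So $|p|=O(\eta)$ at every subset sum, including the empty one.

Write the degree $e$ part of $p$ as $p_e(v)=T(v,\dots,v)$, with $T$ symmetric and multilinear. For distinct indices, $e!\,T(w_{i_1},\dots,w_{i_e})$ is an alternating sum of $2^e$ values of $p$ at subset sums, and so is $O(\eta)$. Apply Lemma~\ref{lem:span}(i) $e$ times, each time removing the at most $k$ vectors that it selects. Every remaining vector is a combination of each of the $e$ removed families, with coefficients in $[-1,1]$. Expanding the $j$th argument of $T$ in the $j$th family shows that $|T|=O(\eta)$ on all tuples of remaining vectors, now with repetitions allowed.

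Thus $|p_e|=O(\eta)$ at all subset sums of the remaining vectors, and at $tw_i$ for each remaining $w_i$. Repeat the argument with $p-p_e$, degree $e-1$, and the remaining vectors, until a constant polynomial is left. At most $ke^2$ vectors are removed in all, and their choice does not depend on $p$ or $\theta$. Let $w$ be a vector that is never removed.
\end{proof}

\subsection{Sensitivity Analysis for Predicates}\label{sec:pred}

For predicates the structure of the join is not needed.

\begin{lemma}\label{lem:pred}
Let $[\psi]$ be spike-free. For the queries of Theorem~\ref{thm:filter}, every unweighted list $A$ of at most $n^m$ items has total sensitivity $\poly(m,d,L,\log n)$.
\end{lemma}

\begin{proof}
Let $X$ be the set of items with sensitivity greater than $1/t$. It suffices to show that $|X|\le t\cdot\poly(m,d,L,\log n)$, and then to sum over the powers of two $t\le2|A|$.

For $a\in X$ choose a query $(b_a,p_a)$ that witnesses its sensitivity, and let $\theta_a=z(a)+b_a$. Only the signs of $\ell(z(a')+b_a)$, $a'\in A$, matter in the choice of $b_a$. So by Fact~\ref{fact:rag} we may assume that the points $\theta_a$ have $\poly(m,L,\log n)$ types in all. Let $R\le(d+1)^e$ be the length of $\phi(y(a))$. Call $a'\neq a$ a \emph{rival} of $a$ if $\psi(z(a')+b_a)$ holds and $|p_a(y(a'))|\ge|p_a(y(a))|/(2R)$. Each $a$ has at most $2Rt$ rivals. By Tur\'an's theorem there is a set $X'\subseteq X$ of size at least $|X|/(4Rt+1)$ in which no item is a rival of another.

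Restrict $X'$ to its most common type. Apply Lemma~\ref{lem:chain} to the functions $\lin(z(a))$ with units $\rho_\ell$. In the resulting sequence, all differences of a later score minus an earlier one have the same pattern $\pi$. The points $\theta_a$ satisfy $\psi$ and there is no $M$-spike. So by Lemma~\ref{lem:pattern}, if the sequence has at least two terms, $\psi$ holds on $\sigma(\pi)$ or on $\sigma(-\pi)$. After reversing the sequence if necessary, $\psi(z(a')+b_a)$ holds whenever $a'$ precedes $a$.

If some $\phi(y(a))$ were covered by its predecessors, then by \eqref{eq:cover} one of them would be a rival of $a$. So Lemma~\ref{lem:span}(ii) bounds the length of the sequence, and $|X'|\le\poly(m,d,L,\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Split the input of a call into its $O(m^2\log^2n)$ classes of equal weight. The sensitivity of an item in the list is at most its sensitivity in its class. So $\hat S\le\poly(m,d,L,\log n)$ by Lemma~\ref{lem:pred}. In the event of Lemma~\ref{lem:sample}, each of the at most $4mn$ calls takes time $\poly(m,d,L,\log n,1/\epsilon)$. Sorting the rows by key fits in the same total. The guarantee is the case $b=0$.

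For regression take $e=2$. Residuals and squared residuals are polynomials of degree at most $2$ in the columns. So an optimal solution on the weighted rows of $S$ that satisfy $\psi$ is a $\frac{1+\epsilon}{1-\epsilon}$-approximation, and we rescale $\epsilon$. Hardness was proved in Section~\ref{sec:hard}.
\end{proof}

\subsection{Sensitivity Analysis for Piecewise Polynomials}\label{sec:poly}

\begin{theorem}\label{thm:sens}
Fix a nonnegative, spike-free, piecewise polynomial function $f$. For the queries $f(z(x)+b)$, every acyclic join has total sensitivity $(nmL)^{O(1)}$.
\end{theorem}

As before, the join tree is rooted and binary. A \emph{segment} is a connected set of tables with at most two tree edges leaving it. There are $O(m^2)$ segments. The \emph{top} of a segment is its table nearest the root.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(i)] If a family of segments has no $h$ pairwise disjoint members, then some set of fewer than $h$ tables meets every member.
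\item[(ii)] Suppose that we have at most $q$ families, each of $h>q^2j^2$ pairwise disjoint segments. Then we can choose $j$ segments from each family so that all chosen segments are disjoint.
\item[(iii)] Every set of $j$ tables lies in a set $H$ of at most $2j$ tables whose removal leaves at most $4j+1$ components, each of them a segment.
\end{enumerate}
\end{lemma}

\begin{proof}
If two segments meet, then both contain the deeper of their tops. For (i), repeatedly select the top of a member whose top is deepest, and discard all members containing it. The members used are pairwise disjoint. For (ii), each top lies in fewer than $q$ other segments, so at most $q^2h$ pairs meet. Choose $j$ members of each family at random. The expected number of chosen pairs that meet is at most $q^2h(j/h)^2<1$. For (iii), close the set under lowest common ancestors. Each remaining component then has at most one edge leading up and one leading down, and its top is the root or a child of a table in $H$.
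\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Let $P=nmL$. Fix a power of two $t\le2|J|$, and let $X$ be the set of rows with sensitivity greater than $1/t$. As in Lemma~\ref{lem:pred}, it suffices to prove that $|X|\le P^{O(1)}t$. We assume that $|X|/t$ exceeds a sufficiently large power of $P$, and we construct an $M$-spike.

For $x\in X$ choose an offset $b_x$ such that $\theta_x=z(x)+b_x$ satisfies
\[
t\,f(\theta_x)>\sum_{x'\in J}f(z(x')+b_x).
\]
This condition on $b_x$ is determined by the signs of $n^{O(m)}$ polynomials of bounded degree with $P^{O(1)}$-bit coefficients. By Fact~\ref{fact:rag} we may assume that the points $\theta_x$ have $P^{O(1)}$ types in all. Let $C$ be a large constant, fixed in Step 5. Call $x'\in J$ a \emph{rival} of $x$ if $f(z(x')+b_x)\ge f(\theta_x)/C$. Each $x$ has at most $Ct$ rivals.

We use two parameters $\nu$ and $Q$. Both are powers of $P$, and are fixed in Step 4.

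\medskip
\noindent\textbf{Step 1: Choosing scales and segments.}
There is an integer $B=O(mL)$ such that every nonzero number $|\lin(z_D(x')-z_D(x))|$ lies strictly between $2^{-B}$ and $2^B$. The \emph{radii} are $0$ and the powers of two from $2^{-B}$ to $2^B$. A segment $G$ is \emph{$(\ell,\lambda)$-rare} for $x\in X$ if fewer than $|X|/Q$ rows $x'\in X$ satisfy
\[
|\lin(z_G(x')-z_G(x))|\le\lambda.
\]
Let $h_0=q^2+1$ and $h=q^2(rh_0)^2+1$. For each $x\in X$ make the following choices.

For each form $\ell$, let $\lambda_\ell$ be the least radius at which there are no $h$ disjoint $(\ell,\lambda_\ell)$-rare segments. It exists because nothing is rare at radius $2^B$. It is not $2^{-B}$, because rarity at that radius is the same as rarity at $0$. So if $\lambda_\ell>0$, there are $h$ disjoint $(\ell,\lambda_\ell/2)$-rare segments. By Lemma~\ref{lem:tree}(ii), choose $rh_0$ of them for each such $\ell$, with all chosen segments disjoint. Divide the chosen segments into $r$ \emph{groups}, each having $h_0$ segments for each such $\ell$. If every $\lambda_\ell$ is $0$, the groups are empty; the argument below includes this case.

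By Lemma~\ref{lem:tree}(i) and (iii), there is a set $H$ of $O(1)$ tables with the following properties. It meets every $(\ell,\lambda_\ell)$-rare segment, for every $\ell$. It contains both endpoints of every edge that leaves a chosen segment. Its removal leaves $O(1)$ segments, which we call \emph{pieces}. Thus no piece is $(\ell,\lambda_\ell)$-rare. A \emph{block} is any union of pieces and tables of $H$. There are $O(1)$ blocks, and every union of chosen segments is one.

The \emph{signature} of $x$ records:
\begin{itemize}
\item the type of $\theta_x$ and the radii $\lambda_\ell$;
\item the chosen segments, with their forms and groups;
\item the set $H$ and the rows that $x$ selects in $H$;
\item for each block $D$, the largest power of two $N_D$ such that at least $N_D$ rows of $X$ agree with $x$ on $D$.
\end{itemize}
The number of signatures is at most some $\Sigma=P^{O(1)}$ that does not depend on $Q$ or $\nu$. Let $Y\subseteq X$ be a largest set of rows with a common signature, so that $|Y|\ge|X|/\Sigma$. From now on, patterns, radii, groups and blocks refer to this signature.

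\medskip
\noindent\textbf{Step 2: Hybrids and twins.}
Partition the tables into blocks $D_0,\dots,D_r$, some possibly empty, and take $x_0,\dots,x_r\in Y$. Their \emph{hybrid} agrees with $x_i$ on $D_i$. It is a row of $J$, because every tree edge lies inside a piece or has an endpoint in $H$, where all rows of $Y$ agree.

The set $Y$ has at most $|X|/N_D$ different restrictions to a block $D$. Hence $|Y|\le\prod_i|X|/N_{D_i}$. A uniformly random row of $Y$ has any given restriction to $D$ with probability at most $2N_D/|Y|\le2\Sigma N_D/|X|$. So if $x_0,\dots,x_r$ are independent and uniform in $Y$, then for every row $x^*$,
\begin{equation}\label{eq:hybrid}
\Pr[\text{the hybrid equals }x^*]\le(2\Sigma)^{r+1}/|Y|.
\end{equation}

Next fix a piece $D$ and a form $\ell$. Take a maximal set of rows of $Y$ whose values of $\lin(z_D)$ differ pairwise by more than $2\lambda_\ell$. Since $D$ is not $(\ell,\lambda_\ell)$-rare for any of them, there are at most $Q$ such rows. So the values of $\lin(z_D)$ on $Y$ lie in $Q$ intervals of length $4\lambda_\ell$. Subdivide these into $O(Q)$ intervals, each of length at most $\lambda_\ell$ divided by the number of pieces. Doing this for all pieces and forms partitions $Y$ into at most $Z=Q^{O(1)}$ \emph{twin classes}. Rows $x,x'$ in the same class satisfy
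\begin{equation}\label{eq:twin}
|\lin(z_D(x')-z_D(x))|\le\lambda_\ell\qquad\text{for every block $D$ and every form $\ell$}.
\end{equation}

\medskip
\noindent\textbf{Step 3: Most rows are surrounded.}
Call a vector $w$ \emph{long} if $|\lin(w)|\ge2\lambda_\ell$ for every $\ell$. Fix a group. A row $x$ is \emph{surrounded} by a family of rows if there are a union $G$ of segments of the group, a pattern $\pi$, a member $x^+$ of the family and a nonempty subfamily $U$ such that:
\begin{itemize}
\item $z_G(x^+)-z_G(x)$ is long and has pattern $\pi$;
\item $z_G(x')-z_G(x)$ is long and has pattern $-\pi$, for every $x'\in U$;
\item $\phi(z_G(x^+))$ is covered by $\{\phi(z_G(x')):x'\in U\cup\{x\}\}$.
\end{itemize}
Two rows are \emph{separated} if, for every form $\ell$ and every segment $G$ of the group that was chosen for $\ell$, their values of $\lin(z_G)$ differ by more than $\lambda_\ell/2$.

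We claim that in any indexed family of pairwise separated rows, at most $s=P^{O(1)}$ members are not surrounded by the others. The bound $s$ does not depend on $Q$ or $\nu$.

To see this, apply Lemma~\ref{lem:chain} to the members that are not surrounded. Use the functions $\lin(z_G)$, for all forms $\ell$ and all unions $G$ of segments of the group, once with unit $\rho_\ell$ and once with unit $\lambda_\ell$. Let $a_1,a_2,\dots$ be the resulting sequence. It suffices to bound its length, which we may assume is at least two.

Let $G$ include each segment of the group independently with probability $1/2$. If $\lambda_\ell>0$, then $\lin(z_G(a_2)-z_G(a_1))$ is a random subset sum of numbers of which at least $h_0$ exceed $\lambda_\ell/2$ in absolute value. By the Littlewood--Offord inequality of Erd\H{o}s~\cite{elo}, it lies in $[-\lambda_\ell/4,\lambda_\ell/4]$ with probability at most $\binom{h_0}{\lfloor h_0/2\rfloor}2^{-h_0}\le h_0^{-1/2}<1/q$. Fix a $G$ for which this happens for no such $\ell$. For these forms $\lin(z_G)$ is not flat with unit $\lambda_\ell$, so it is steep. Therefore all differences $z_G(a_j)-z_G(a_i)$ with $i<j$ are long. The units $\rho_\ell$ ensure that they have a common pattern.

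If $\phi(z_G(a_{i+1}))$ were covered by $\phi(z_G(a_2)),\dots,\phi(z_G(a_i))$ for some $i\ge2$, then $a_i$ would be surrounded, with $x^+=a_{i+1}$ and $U=\{a_1,\dots,a_{i-1}\}$. So Lemma~\ref{lem:span}(ii) bounds the length of the sequence by $\poly(B)$. This proves the claim.

\medskip
\noindent\textbf{Step 4: A random experiment.}
Draw $x$ uniformly from $Y$. For each of the $r$ groups, draw $\nu$ \emph{donors} independently and uniformly from $Y$. Draw $\nu$ \emph{twins} independently and uniformly from the twin class of $x$. A \emph{test row} is obtained from a twin as follows: for each group, choose a possibly empty union of its segments, and overwrite it with the contents of one of that group's donors. There are $O(\nu^{r+1})$ ways to make these choices. We show that, with positive probability, the following four events all occur.

\begin{enumerate}
\item[(E1)] \emph{The twin class of $x$ has at least $|Y|/(10Z)$ rows.}

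This fails with probability at most $1/10$.

\item[(E2)] \emph{For every block $D$, the vector $\phi(z_D(x))$ is covered by the corresponding vectors of the twins.}

By Lemma~\ref{lem:span}(i), only $O(1)$ of these $\nu+1$ vectors are not covered by the others. The row $x$ and its twins are exchangeable. So (E2) fails with probability $O(1/\nu)$.

\item[(E3)] \emph{For every group, $x$ is surrounded by the donors of that group.}

The segments chosen for $\ell$ are $(\ell,\lambda_\ell/2)$-rare for every row of $Y$. So two independent uniform rows of $Y$ fail to be separated with probability $O(\Sigma/Q)$. The row $x$ and the donors of a group are exchangeable. By Step 3, (E3) fails with probability $O(\nu^2\Sigma/Q+s/\nu)$.

\item[(E4)] \emph{No test row is a rival of $x$.}

Condition on an $x$ that satisfies (E1). A test row is a hybrid of independent rows. The donors are uniform in $Y$, and the twin has at most $10Z$ times the uniform density. By \eqref{eq:hybrid}, (E4) fails with probability $O(\nu^{r+1}Z\,\Sigma^{r+2}\,Ct/|X|)$.
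\end{enumerate}

First choose $\nu$ much larger than $s$, and then choose $Q$ much larger than $\nu^2\Sigma$. Then (E2) and (E3) each fail with probability at most $1/10$. All of $\nu$, $Q$ and $Z$ are $P^{O(1)}$. So our assumption on $|X|/t$ makes the last probability at most $1/10$ as well. Fix an outcome in which all four events occur.

\medskip
\noindent\textbf{Step 5: Finding the spike.}
Let $\theta=\theta_x$ and $\eta=f(\theta)/C>0$. There are $3^q$ patterns, so $r_0$ of the groups surround $x$ with the same pattern $\pi$. Number these groups $1,\dots,r_0$, and let $G_i,x_i^+,U_i$ be their witnesses. Write
\[
w_i(x')=z_{G_i}(x')-z_{G_i}(x),\qquad w_i=w_i(x_i^+).
\]
Let $p_+$ and $p_-$ be the polynomials of $f$ on the cells $\sigma(\pi)$ and $\sigma(-\pi)$.

Let $I\subseteq[r_0]$ be nonempty. Either take $x_i=x_i^+$ for all $i\in I$ and use the sign $+$ below, or take any $x_i\in U_i$ for all $i\in I$ and use the sign $-$. We claim that
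\begin{equation}\label{eq:small}
\Bigl|p_\pm\Bigl(\theta+\sum_{i\in I}w_i(x_i)\Bigr)\Bigr|=O(\eta).
\end{equation}
Let $D$ be the complement of $\bigcup_{i\in I}G_i$. For a twin $x'$, consider the test row that agrees with $x_i$ on $G_i$ for $i\in I$, and with $x'$ on $D$. Its score plus $b_x$ is
\[
\theta+\sum_{i\in I}w_i(x_i)+\bigl(z_D(x')-z_D(x)\bigr).
\]
The vectors $w_i(x_i)$ are long and have pattern $\pm\pi$. By \eqref{eq:twin} and Lemma~\ref{lem:pattern}, this point lies in $\sigma(\pm\pi)$. By (E4), the value of $p_\pm$ there lies in $[0,\eta)$. This value is a polynomial of degree at most $e$ in $z_D(x')$. By (E2) and \eqref{eq:cover}, that polynomial is $O(\eta)$ at $z_D(x)$, which is \eqref{eq:small}.

In particular $|p_+(\theta+\sum_{i\in I}w_i)|=O(\eta)$ for every nonempty $I$. We now prove the same for $p_-$. Consider
\[
F(x_1,\dots,x_{r_0})=p_-\Bigl(\theta+\sum_{i=1}^{r_0}w_i(x_i)\Bigr).
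\]
Since $w_i(x)=0$, \eqref{eq:small} gives $|F|=O(\eta)$ on $\prod_i(U_i\cup\{x\})$, except possibly at $(x,\dots,x)$. Choose one member $u_i$ of each $U_i$. The alternating sum of $F$ over $\prod_i\{x,u_i\}$ vanishes because $r_0>e$, so the bound holds at $(x,\dots,x)$ too. As a function of its $i$th argument, $F$ is a polynomial of degree at most $e$ in $z_{G_i}(x_i)$. Using the third condition in the definition of being surrounded, and \eqref{eq:cover}, we extend the bound one argument at a time to $\prod_i(U_i\cup\{x,x_i^+\})$. Hence $|p_-(\theta+\sum_{i\in I}w_i)|=O(\eta)$ for every $I$.

Lemma~\ref{lem:cube} now gives a single vector $w\in\{w_1,\dots,w_{r_0}\}$ such that both $|p_+(\theta+\tau w)|$ and $|p_-(\theta+\tau w)|$ are at most $c\eta$ for all $|\tau|\le M$. The constant $c$ depends only on $k$, $e$ and $M$. By Lemma~\ref{lem:pattern}, $f(\theta+\tau w)$ is given by $p_+$ for $1\le\tau\le M$ and by $p_-$ for $-M\le\tau\le-1$. Taking $C>cM$, we get
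\[
M\,f(\theta+\tau w)\le cM\eta<f(\theta)\qquad\text{for all }1\le|\tau|\le M.
\]
So $(\theta,w)$ is an $M$-spike, which is a contradiction.
\end{proof}

The lists held by the algorithm are samples and not joins, so Theorem~\ref{thm:sens} does not apply to them directly. We transfer the bound by using the fact that the samples are unbiased.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $f$ is a polynomial, then $f(z(x))$ expands into $m^{O(1)}$ products of numbers that each depend on one table. Inside-Out~\cite{faq} sums each product exactly. The hardness claims were proved in Section~\ref{sec:hard}. Being a polynomial of degree at most $e$, taking a given sign, and being spiky are all first-order statements over the reals, and so are decidable~\cite{bpr}.

It remains to prove (c), where we may assume that $f\ge0$. Consider a call with input list $A$ and exact list $A^*$. Give weight $0$ to the items of $A^*$ that are missing from $A$. Then $\mathbb E[\omega(a)]=1$ for every $a\in A^*$. Indeed, sampling and merging preserve expected weights, and the lists in a product come from different subtrees and so are independent. Since $A^*$ is an acyclic join, Theorem~\ref{thm:sens} gives
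\[
\mathbb E\Bigl[\sum_{a\in A}\omega(a)\,s_{A^*}(a)\Bigr]=\sum_{a\in A^*}s_{A^*}(a)\le S_0,\qquad\text{where }S_0=(nmL)^{O(1)}.
\]
By Markov's inequality, with probability at least $0.9$ the sum inside the expectation is at most $40mnS_0$ for every call. So with probability at least $0.8$, this event and the event of Lemma~\ref{lem:sample} both occur. Then $g(A)\ge g(A^*)/2$ for every query $g$, and so $s_A(a)\le2\omega(a)s_{A^*}(a)$. Thus $\hat S=O(mnS_0)$ in every call, every list has $\poly(n,m,L,1/\epsilon)$ items, and the algorithm runs in polynomial time. By Lemma~\ref{lem:sample} with $b=0$, it returns $(1\pm\epsilon)\mathrm{Sum}_f(J)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{faqai} M.~Abo Khamis, R.~R.~Curtin, B.~Moseley, H.~Q.~Ngo, X.~Nguyen, D.~Olteanu and M.~Schleich. Functional aggregate queries with additive inequalities. arXiv:1812.09526.

\bibitem{agg} M.~Abo-Khamis, S.~Im, B.~Moseley, K.~Pruhs and A.~Samadian. Approximate aggregate queries under additive inequalities. arXiv:2003.10588.

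\bibitem{svm} M.~Abo-Khamis, S.~Im, B.~Moseley, K.~Pruhs and A.~Samadian. A relational gradient descent algorithm for support vector machine training. arXiv:2005.05325.

\bibitem{faq} M.~Abo Khamis, H.~Q.~Ngo and A.~Rudra. FAQ: Questions asked frequently. In \emph{PODS}, 2016.

\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In \emph{STOC}, 2004.

\bibitem{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{relcore} J.~Chen, Q.~Yang, R.~Huang and H.~Ding. Coresets for relational data and the applications. arXiv:2210.04249.

\bibitem{cmmz} L.~Chen, B.~Ma, Y.~Mao and G.~Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

\bibitem{elo} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

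\bibitem{esz} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.}, 2:463--470, 1935.

\bibitem{es} A.~Esmailpour and S.~Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402.

\bibitem{fl} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem{knapsack} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. In \emph{FOCS}, 2011.

\bibitem{jswy} R.~Jayaram, A.~Samadian, D.~P.~Woodruff and P.~Ye. In-database regression in input sparsity time. arXiv:2107.05672.

\bibitem{jps} C.~Jin, J.~Park and B.~Saha. Faster deterministic approximation for counting knapsack. arXiv:2610.14595.

\bibitem{ls} M.~Langberg and L.~J.~Schulman. Universal $\epsilon$-approximators for integrals. In \emph{SODA}, 2010.

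\bibitem{lishi} J.~Li and T.~Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071.

\bibitem{quantiles} N.~Tziavelis, N.~Carmeli, W.~Gatterbauer, B.~Kimelfeld and M.~Riedewald. Efficient computation of quantiles over joins. In \emph{PODS}, 2023. arXiv:2305.16525.

\bibitem{vx} K.~Varadarajan and X.~Xiao. A near-linear algorithm for projective clustering integer points. In \emph{SODA}, 2012.

\end{thebibliography}

\end{document}
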